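\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Li}{\mathrm{Li}_2}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Optimal two-hop matching and the limits of a single round in random bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed schedulers for data center networks must match senders to receivers after very little communication. Mohanty et al.\ studied single-round algorithms for this task on random bipartite graphs, and bounded the performance of greedy degree-based selection from below. This article determines the best possible performance in their two-hop information model, as the network grows with a fixed sender degree law of finite mean. The optimal matching fraction is the value of a linear program over probability measures, and is attained when each reply carries a single number. With two choices per sender it equals $1-2e^{-2}+2e^{-4}\approx0.766$, against $0.731$ for greedy selection. Its supremum over all degree laws lies between $0.797$ and $0.798$. If notifications may also carry arbitrary content, one round matches a fraction above $0.883$ at large constant sender degree, while no single-round algorithm exceeds $0.908$ for any such degree law. In this regime, therefore, a single round cannot in general close the gap to centralized matching, which answers a question of Mohanty et al.
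\end{abstract}

\section{Introduction}

Several transport protocols for data center networks schedule long messages by repeatedly matching senders to receivers \cite{pim,dcpim}. Every exchange of control messages costs time. It is therefore useful to know how large a matching one round can produce.

Mohanty, Bolar, Patil, Ganesh, Chamberland and Parag \cite{source} examined this question on $D$-out random graphs, where each sender sees its two-hop neighborhood. Their main theorem \cite[Theorem~2]{source} is an asymptotic lower bound for the greedy rule, under which a sender selects a neighbor of least degree. Its proof assumes that certain receiver degrees are independent. When each sender has two neighbors, the bound is $0.731$. They leave open whether any single-round algorithm can close the gap to a maximum matching.

A receiver that announces its degree gives the same advice to all its neighbors, so they tend to select it together or to avoid it together. It does better to attract one neighbor and discourage the others. We find the best way of doing so, and prove that no other use of two-hop information improves on it. We then allow the senders' notifications to carry information as well, and locate the best single-round performance, over all degree laws, within an interval of length $0.025$.

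\subsection{Related Work}

Apart from \cite{source}, the closest work concerns parallel load balancing, lower bounds for local algorithms, and couplings with prescribed marginals.

Bertrand and Lenzen \cite{bl} analyze balls-into-bins protocols in which a ball ranks its requests and commits only to a bin that accepts it. With unit capacities and $d$ requests, their formula gives a first-round fraction $1-\prod_{i=0}^{d-1}(1-e^{-i}(1-e^{-1}))<0.755$. The primary edges of Section~\ref{sec:priority} are a form of their ranks. Ahmadian, Cohen and Roghani \cite{acr} also study local pruning of edges, but a central coordinator computes their final matching.

Khoury, Purohit, Schild and Wang \cite{kpsw} study the locality of approximate matching in regular graphs. Khoury and Schild \cite{ks} introduced round elimination via self-reduction, which shows that a bounded number of rounds leaves a positive fraction of a high-girth regular graph unmatched. Balliu et al.\ \cite{balliu} simplified the method by letting each node commit, one round early, to its most likely choice. We use that idea in Theorem~\ref{thm:converse}. The new ingredients there are the sharp two-hop bound and a product inequality, which together give a constant close to an achievable one.

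Our constraint on selection probabilities is the necessity part of Border's condition for auctions \cite{border}. Our constructions use the complete mixability theorem of Wang and Wang \cite{ww}. They also follow the shape of the optimal coupling in \cite{ww}, where a large value is grouped with small ones and the remaining values have constant sum. Here the group size is Poisson rather than fixed, which requires the additional argument of Lemma~\ref{lem:mix}. Lemma~\ref{lem:pack} is an instance of the classical perfect packing of decreasing densities \cite{cl}.

\subsection{Contributions}

All results concern the limit of a large network with a fixed sender degree law of finite mean.
\begin{itemize}
\item \emph{The two-hop optimum.} Theorem~\ref{thm:opt} characterizes the optimum for every degree law. It also shows that the bound of \cite[Theorem~2]{source} is the exact limit for the greedy rule, with no independence assumption.
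\item \emph{Explicit values.} We evaluate the optimum exactly for degree two, and in the limit of large deterministic or Poisson degrees. For binomial, deterministic and Poisson degrees we give explicit upper and lower bounds. Degree four is within $0.001$ of the best possible degree law.
\item \emph{Informative notifications.} One extra bit per notification gives a fraction $0.826$ at degree four. With random priorities, the fraction exceeds $0.883$ at large constant degree.
\item \emph{A bound for all single-round algorithms.} No such algorithm exceeds $0.908$, whatever the size of its messages.
\end{itemize}

\noindent\textbf{Notation.} We write $x^+=\max\{x,0\}$ and $\Li(x)=\sum_{j\ge1}x^j/j^2$. Logarithms are natural. The mass and distribution functions of $\Pois(\lambda)$ are $\pi_k$ and $\Pi_k$, with $\Pi_{-1}=0$.

\section{System Model}

\subsection{Mathematical abstraction}

There are $N$ senders $U$ and $N$ receivers $V$. We write $u\sim v$ if sender $u$ and receiver $v$ are adjacent.

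\begin{assum}\label{as:graph}
Sender degrees are i.i.d. As $N\to\infty$, their law and mean converge to those of a random variable $D$ with mean $\lambda\in(0,\infty)$ and generating function $G_D$. Given the degrees, the senders' neighborhoods are independent uniform subsets of $V$ of the prescribed sizes.
\end{assum}

This assumption is in force throughout. It covers the $D$-out graphs of \cite{source}, including the Erd\H{o}s--R\'enyi graph, for which $D\sim\Pois(\lambda)$. It also covers the intention graphs obtained from them by the random thinning of \cite{source}, which only changes the degree law.

\subsection{Problem formulation}

Each sender grants at most one neighbor, and each receiver holding a grant accepts one. The matching size $L_N$ is thus the number of receivers that get a grant. Every node has a \emph{mark}, consisting of its name in $\{1,\dots,N\}$ and an independent uniform random seed. Let $B_h(x)$ be the ball of radius $h$ around $x$, with its marks.

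\begin{defn}[$h$-hop rule]
An $h$-hop rule determines the grant of each sender $u$ as a measurable function of $B_h(u)$. The function may depend on $N$ and on the degree law.
\end{defn}

Two-hop rules contain the information model of \cite[Section~II-B]{source}. Shared randomness would not increase the optimum, since one can condition on it.

\begin{probl}
Determine $m_h(D)\triangleq\limsup_{N\to\infty}\sup\frac1N\E L_N$, where the supremum is over all $h$-hop rules.
\end{probl}

We write $m_h(d)$ when $D\equiv d$.

\section{Bipartite matching algorithms}

\subsection{Single-round algorithms}

A round has four stages \cite{source}: senders send NOTIFY messages, receivers answer with REQ messages, senders GRANT, and receivers ACCEPT. If notifications carry only the sender's name, the algorithm is a two-hop rule. An example is the algorithm DB$(\alpha)$ of \cite{source}, which grants neighbor $v$ with probability proportional to $\deg(v)^\alpha$. The greedy rule is DB$(-\infty)$.

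More generally, suppose that nodes know their neighbors' names and may send arbitrary messages along edges. A notification from $u$ then depends on $B_1(u)$, a reply from $v$ on $B_2(v)$, and a grant from $u$ on $B_3(u)$. Hence \emph{every single-round algorithm is a three-hop rule}.

\subsection{Score rules}

\begin{defn}[Plan and score rule]
A \emph{plan} is a sequence $\mu=(\mu_k)_{k\ge1}$ of exchangeable probability laws on $[0,1]^k$ such that
\begin{equation}\label{eq:plan}
\sum_{k\ge1}\pi_{k-1}\,\mu_k\{S_1\le s\}=s,\qquad 0\le s\le1.
\end{equation}
In its \emph{score rule}, a receiver of degree $k$ draws $(S_1,\dots,S_k)$ from $\mu_k$ and sends one score to each neighbor. A sender grants the neighbor that sent the smallest score.
\end{defn}

Since $k\pi_k=\lambda\pi_{k-1}$, condition \eqref{eq:plan} says that the scores issued by a receiver of $\Pois(\lambda)$ degree have intensity $\lambda\,ds$.

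\begin{defn}[Cutting rule]
A receiver of degree $k$ cuts $[0,1]$ at $k-1$ independent uniform points and sends the length of one piece to each neighbor. A sender grants the neighbor offering the longest piece, breaking ties uniformly.
\end{defn}

\subsection{Rules with a primary edge}\label{sec:priority}

In the next two rules, each sender declares a uniformly chosen edge \emph{primary} in its notification. A receiver with at least one primary edge \emph{confirms} the sender of one such edge, and that sender grants it. The other receivers are \emph{vacant}.

\begin{defn}[One-bit rule]
Confirmations are uniform, and vacant receivers announce that they are vacant. An unconfirmed sender grants a uniformly chosen vacant neighbor, if it has one.
\end{defn}

For the second rule, put
\begin{equation}\label{eq:tau}
\nu(t)\triangleq\frac{e(1-t)}{e^t-1}\quad(0<t<1),\qquad
\tau\triangleq\int_0^1t\,\nu(t)\,dt=1.1513\ldots
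\end{equation}
Lemma~\ref{lem:pack} provides a random finite list of \emph{pieces} in $(0,1)$ that has sum $\tau$ and intensity $\nu(t)\,dt$.

\begin{defn}[Priority rule]
Each sender includes a uniform \emph{priority} in $[0,1]$ in its notifications. Among the senders on its primary edges, a receiver confirms the one with the smallest priority value. A vacant receiver draws a list of pieces. It sends each piece $t$, independently, to a uniform neighbor among those with priority above $t$, if there is one. An unconfirmed sender grants the source of its largest piece, if it holds any.
\end{defn}

\section{Performance analysis}

We use two published results.

\emph{Strassen's theorem} \cite{strassen}. Let $\sigma,\sigma'$ be measures of equal finite mass on a compact interval, with $\int\psi\,d\sigma\le\int\psi\,d\sigma'$ for all continuous convex nondecreasing $\psi$. Then some Markov kernel $K$ satisfies $\sigma K=\sigma'$ and $\int yK(x,dy)\ge x$ for $\sigma$-almost every $x$. Equality holds almost everywhere if the first moments agree.

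\emph{Complete mixability} \cite{ww}. Let a law have a monotone density on its support $[a,b]$, and let its mean lie in $[a+\frac{b-a}k,\,b-\frac{b-a}k]$. Then there are $k$ random variables with this law and with constant sum. A random permutation makes them exchangeable.

Let $D^*$ have the size-biased law $P\{D^*=j\}=jP\{D=j\}/\lambda$. Let $T$ be the Galton--Watson tree in which receivers have $\Pois(\lambda)$ sender children and senders have $D^*-1$ receiver children, except that a sender at the root has $D$ children. Its nodes carry independent uniform names and seeds. We use the subscript $V$ or $U$ when the root is a receiver or a sender. The subscript $e$ refers to a root edge whose two endpoints each have a non-root number of children. Size-biasing gives, for any bounded function $F$ of the marked tree and a distinguished edge,
\begin{equation}\label{eq:transport}
\E_V\sum_{u\sim v}F(u,v)=\lambda\,\E_eF=\E_U\sum_{v\sim u}F(u,v).
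\end{equation}
A rule acts on $T$ as well. A sender that sees a repeated name on either side abstains.

\begin{lem}\label{lem:tree}
For fixed $h$, uniformly over $h$-hop rules, $\frac1N\E L_N=P_V\{\text{the root gets a grant}\}+o(1)$.
\end{lem}
\begin{IEEEproof}
It suffices to couple $B_{h+1}(v)$, for a uniform receiver $v$, with the ball in $T$, with error probability $o(1)$. Explore breadth first. Expanding a receiver reveals its undiscovered senders and their complete neighborhoods.

Suppose that at most $n$ nodes have been found. The undiscovered senders are independent, and each is conditioned to avoid the expanded receivers, an event of probability $1-O(n/N)$. So each is adjacent to the next receiver with probability at most $(\lambda+o(1))/N$. For fixed $j$, it is adjacent and has degree $j$ with probability $(jP\{D=j\}+o(1))/N$. As $\sum_jjP\{D=j\}=\lambda$, the number of new senders and their degrees converge in total variation to $\Pois(\lambda)$ and independent copies of $D^*$.

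The other neighbors of these senders are uniform among unexpanded receivers, so they are new and distinct with probability $1-o(1)$. Sampling names with replacement costs $O(n^2/N)$. The ball in $T$ is almost surely finite, so we may let $N\to\infty$ and then $n\to\infty$.
\end{IEEEproof}

The next lemma will be applied both to senders and to receivers.

\begin{lem}\label{lem:border}
Let each node $x$ on one side of $T$ select at most one neighbor as a function of $B_2(x)$. Let $H$ be the generating function of the degree of a root on that side, and put $p_{xy}\triangleq P_e\{x\text{ selects }y\mid B_1(y)\}$.
\begin{enumerate}
\item[(a)] A root $y$ on the other side is selected by no neighbor with probability $\E\prod_{x\sim y}(1-p_{xy})$.
\item[(b)] For continuous convex nondecreasing $\psi$, we have $\E_e\psi(p_{xy})\le\int_0^1\psi\bigl(H'(1-s)/\lambda\bigr)ds$.
\end{enumerate}
\end{lem}
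\begin{IEEEproof}
The selection of $x$ depends on $B_1(y)$ and on the subtree beyond $x$. Given $B_1(y)$, these subtrees are independent, and each has the same law as under $P_e$. This proves (a).

For (b), it suffices to take $\psi(p)=(p-t)^+$ with $t\in[0,1]$. Call $xy$ \emph{good} if $p_{xy}>t$, and let $\xi_{xy}$ indicate selection. Root the tree at $x$. Whether $xy$ is good depends only on the mark of $x$ and the marked star $B_1(y)\setminus\{x\}$. These stars are i.i.d., and are independent of the mark and degree of $x$. So, given the mark, edges are good independently with some probability $\sigma$. Since $x$ selects at most one neighbor, \eqref{eq:transport} gives
\[
\lambda\E_e(p_{xy}-t)^+=\E\sum_{y\sim x}(\xi_{xy}-t)\mathbf 1\{xy\text{ good}\}\le\E\bigl[1-H(1-\sigma)-\lambda t\sigma\bigr].
\]
Finally, because $H'(1-s)$ is nonincreasing in $s$,
\begin{equation}\label{eq:hinge}
\max_{0\le\sigma\le1}\bigl[1-H(1-\sigma)-\lambda t\sigma\bigr]=\lambda\int_0^1\bigl(H'(1-s)/\lambda-t\bigr)^+ds,
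\end{equation}
which proves (b).
\end{IEEEproof}

\subsection{Optimal two-hop selection}

Define the \emph{refusal probability} $r$ and the \emph{cost} of a plan by
\[
r(s)\triangleq1-\frac{G_D'(1-s)}{\lambda},\qquad
C(\mu)\triangleq\pi_0+\sum_{k\ge1}\pi_k\int\prod_{i=1}^kr(s_i)\,d\mu_k .
\]
Both the cost and the constraint \eqref{eq:plan} are affine in $\mu$.

\begin{thm}\label{thm:opt}
Under Assumption~\ref{as:graph}, the score rule of a plan $\mu$ satisfies $\frac1N\E L_N\to1-C(\mu)$. Moreover,
\[
m_2(D)=1-\min_\mu C(\mu),
\]
and the minimum is attained. Thus a score rule is asymptotically optimal among all two-hop rules.
\end{thm}
\begin{IEEEproof}
On $T$, a non-root receiver has degree $k$ with probability $\pi_{k-1}$. By \eqref{eq:plan}, the scores that a sender gets from its children are therefore independent and uniform. A sender offered $s$ by the root grants it with probability $\E(1-s)^{D^*-1}=1-r(s)$. Distinct neighbors of the root act independently given their scores, so the first claim follows from Lemma~\ref{lem:tree}. The plans form a nonempty compact set in the product of the weak topologies, and $C$ is continuous. Hence the minimum is attained.

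Now take any two-hop rule on $T$. By Lemma~\ref{lem:border}(b) and Strassen's theorem, $p_{uv}$ can be coupled under $P_e$ with a uniform variable $S$ so that
\[
\E[1-r(S)\mid p_{uv}]\ge p_{uv}.
\]
Let $K$ be the conditional law of $S$ given $p_{uv}$. At a root receiver $v$, draw scores $S_u\sim K(p_{uv},\cdot)$ independently for $u\sim v$, and list them in random order. Let $\mu_k$ be their law given $\deg(v)=k$. By \eqref{eq:transport}, the scores have intensity $\lambda\,ds$, so $\mu$ is a plan. Conditional independence gives
\[
C(\mu)=\E_V\prod_{u\sim v}\E[r(S_u)\mid p_{uv}]\le\E_V\prod_{u\sim v}(1-p_{uv}).
\]
By Lemma~\ref{lem:border}(a), the right side is the probability that the given rule leaves the root unmatched. The uniformity in Lemma~\ref{lem:tree} completes the proof.
\end{IEEEproof}

\begin{rem}
DB$(-\infty)$ is the score rule in which a receiver of degree $k$ draws independent uniform scores from $[\Pi_{k-2},\Pi_{k-1}]$. Its limiting fraction is therefore
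\[
1-\pi_0-\sum_{k\ge1}\pi_k\Bigl(1-\frac{G_D(1-\Pi_{k-2})-G_D(1-\Pi_{k-1})}{\lambda\pi_{k-1}}\Bigr)^k,
\]
which is the lower bound in \cite[Theorem~2]{source}.
\end{rem}

\begin{rem}
Scores may be truncated to $j$ bits at a loss of at most $\lambda2^{-j}$ in the limiting fraction. A grant can change only if the sender's two smallest scores are within $2^{-j}$ of each other, which has probability at most $D2^{-j}$ given $D$.
\end{rem}

\subsection{An explicit upper bound}

For $\rho\in(0,1)$, put $\theta\triangleq\rho(1-\log\rho)$ and
\[
\phi_\rho(p)\triangleq\begin{cases}-\rho\log(1-p),&0\le p\le1-\rho,\\ \theta-(1-p),&1-\rho\le p\le1.\end{cases}
\]
This function is convex and increasing, and $\rho p\le\phi_\rho(p)\le p$.

\begin{lem}\label{lem:product}
For $k\ge0$ and $p_1,\dots,p_k\in[0,1]$, we have $\prod_i(1-p_i)\ge\theta-\sum_i\phi_\rho(p_i)$.
\end{lem}
\begin{IEEEproof}
Let $q$ be the product. If all $p_i\le1-\rho$, the claim reads $q\ge\theta+\rho\log q$, which is $\log(q/\rho)\le q/\rho-1$. If instead $p_1>1-\rho$, then
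\[
q\ge(1-p_1)\Bigl(1-\sum_{i\ge2}p_i\Bigr)\ge1-p_1-\rho\sum_{i\ge2}p_i\ge\theta-\sum_i\phi_\rho(p_i),
\]
as claimed.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:graph}, for every $\rho\in(0,1)$,
\[
m_2(D)\le W_\rho(D)\triangleq(1-\theta)(1-e^{-\lambda})+\lambda\int_0^1\phi_\rho(1-r(s))\,ds.
\]
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{lem:product}, with $p_i=1-r(s_i)$, to each term of $C(\mu)$ with $k\ge1$. Then use \eqref{eq:plan} and Theorem~\ref{thm:opt}.
\end{IEEEproof}

\begin{cor}\label{cor:two}
For $D\equiv2$, the cutting rule is an asymptotically optimal two-hop rule, and
\[
m_2(2)=1-2e^{-2}+2e^{-4}=0.7659\ldots
\]
\end{cor}
\begin{IEEEproof}
Here $r(s)=s$. Give a piece of length $X<1$ the score $e^{-2X}$, and an uncut interval a uniform score in $[0,e^{-2}]$. This score rule is the cutting rule. It satisfies \eqref{eq:plan} because $\sum_{k\ge1}\pi_{k-1}(1-x)^{k-1}=e^{-2x}$ for $0\le x<1$. At each receiver of degree at least two, the product of the scores is $e^{-2}$. The cost is thus
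\[
e^{-2}+2e^{-2}\cdot\tfrac12e^{-2}+(1-3e^{-2})e^{-2}=2e^{-2}-2e^{-4}.
\]
In the other direction, $2\int_0^1\phi_\rho(p)\,dp=2\rho-\rho^2$. Taking $\rho=e^{-2}$ gives $\theta=3\rho$ and $W_\rho=1-2\rho+2\rho^2$.
\end{IEEEproof}

\subsection{An explicit lower bound}

Lemma~\ref{lem:product} is tight when the refusal probabilities at a receiver have product $\rho$. We now construct a plan that nearly has this property at most receivers. The first step extends complete mixability to Poisson group sizes.

\begin{lem}\label{lem:mix}
Let $n(x)=\sum_{j\ge1}\beta_je^{-jx}$, with $\beta_j\ge0$, be integrable on $(0,\ell)$. For some $k_0\ge2$, let $0<w_{k_0}\le\pi_{k_0}$ and $w_k=\pi_k$ for $k>k_0$. Suppose that
\begin{equation}\label{eq:moments}
\int_0^\ell n(x)\,dx=\sum_{k\ge k_0}kw_k,\qquad\int_0^\ell x\,n(x)\,dx=\ell\sum_{k\ge k_0}w_k.
\end{equation}
Then for each $k\ge k_0$ there is an exchangeable vector in $[0,\ell]^k$ with sum $\ell$, such that the marginal densities $g_k$ satisfy $\sum_kkw_kg_k=n$.
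\end{lem}
\begin{IEEEproof}
Uniform cutting of $[0,\ell]$ into $k$ pieces has marginal density $f_k(x)=(k-1)(1-x/\ell)^{k-2}/\ell$, with mean $\ell/k$. By \eqref{eq:moments}, $n_0\triangleq\sum_kkw_kf_k$ has the same mass and first moment as $n$.

In the variable $t=\lambda(1-x/\ell)$, the function $n_0$ is proportional to the $(k_0-2)$-fold integral from $0$ of $e^t-1+w_{k_0}/\pi_{k_0}$. This last function and its derivative are log-concave, and integration from $0$ preserves log-concavity. So $n_0$ and $-n_0'$ are log-concave on $(0,\ell)$. On the other hand, $n$ and $-n'$ are log-convex, being nonnegative sums of exponentials. Hence $\{n<n_0\}$ and $I\triangleq\{-n'<-n_0'\}$ are intervals, possibly empty. Furthermore, $n(\ell)\ge n_0(\ell)$. Otherwise $\{n<n_0\}=(x_0,\ell)$ for some $x_0$, and $\int(x-x_0)(n-n_0)\,dx<0$ would contradict the equality of moments.

A smooth nonincreasing integrable $f\ge0$ on $(0,\ell]$ is a mixture of uniform densities on intervals $(0,y)$. This is Khinchine's representation, and the mixing measure is
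\[
\sigma_f(dy)=-yf'(y)\,dy+\ell f(\ell)\,\delta_\ell(dy).
\]
It has the mass of $f$ and twice its first moment. Thus $\sigma_n-\sigma_{n_0}$ annihilates affine functions, is nonpositive on $I$, and is nonnegative elsewhere. Subtracting from a convex $\psi$ its chord over $I$ shows that $\int\psi\,d\sigma_{n_0}\le\int\psi\,d\sigma_n$. (If $I$ is empty, the two measures coincide.) Strassen's theorem gives a mean-preserving kernel $K$ with $\sigma_{n_0}K=\sigma_n$.

Let $g_k$ be the mixture of uniform densities with mixing measure $\sigma_{f_k}K$. Then $\sum_kkw_kg_k=n$. Each $g_k$ is nonincreasing, has mean $\ell/k$, and has support $[0,b]$ for some $b\le\ell$. Since $b/k\le\ell/k\le b/2\le b-b/k$, complete mixability supplies the vector.
\end{IEEEproof}

\begin{defn}
The law of $D$ is \emph{admissible} if $r$ is strictly increasing and $s=\sum_{j\ge1}\beta_jr(s)^j$ on $[0,1)$, for some $\beta_j\ge0$.
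\end{defn}

Poisson laws are admissible, since $r(s)=1-e^{-\lambda s}$. So is $\Bin(d,q)$ for $d\ge2$ and $0<q\le1$, where $r(s)=1-(1-qs)^{d-1}$; this includes $D\equiv d$. Laws on $\{0,1,2\}$ with $P\{D=2\}>0$ are admissible because $r$ is linear.

Put $c(s)\triangleq-\log r(s)$, and let $k(z)=k$ for $\Pi_{k-1}\le z<\Pi_k$. For $\pi_0\le z<1$, define
\[
a(z)\triangleq\frac{z-\pi_0}{\lambda},\qquad b(z)\triangleq1-\frac1\lambda\int_{\pi_0}^z(k(y)-1)\,dy .
\]
Since $\int_0^1k(y)\,dy=\lambda$, we have
\begin{equation}\label{eq:width}
\lambda(b(z)-a(z))=\int_z^1k(y)\,dy.
\end{equation}

\begin{thm}\label{thm:lower}
Suppose that Assumption~\ref{as:graph} holds and $D$ is admissible. Then the equation
\begin{equation}\label{eq:balance}
\lambda\int_{a(z)}^{b(z)}\bigl[c(s)-c(b(z))\bigr]ds=(1-z)\bigl[c(a(z))-c(b(z))\bigr]
\end{equation}
has a root $z_*\in[\Pi_1,1)$. For any such root, writing $\bar z=\min\{z,z_*\}$, some score rule has limiting fraction
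\[
A(D)\triangleq1-\pi_0-\int_{\pi_0}^1r(a(\bar z))\,r(b(\bar z))^{k(z)-1}dz .
\]
With $\rho=r(a(z_*))$,
\begin{equation}\label{eq:gap}
A(D)\le m_2(D)\le W_\rho(D)\le A(D)+\rho\lambda\,c(b(z_*)).
\end{equation}
\end{thm}
\begin{IEEEproof}
We first find a root. By admissibility, $\log s$ is a convex decreasing function of $c$, so $c$ is a convex function of $-\log s$. At $z=\Pi_1$ we have $a=e^{-\lambda}$ and $b=1$. Convexity gives
\[
c(s)-c(1)\le\frac{-\log s}{\lambda}\bigl[c(e^{-\lambda})-c(1)\bigr],\qquad e^{-\lambda}\le s\le1.
\]
As $\int_{e^{-\lambda}}^1(-\log s)\,ds=1-\Pi_1$, the left side of \eqref{eq:balance} is at most the right side at this point. As $z\uparrow1$, both $a$ and $b$ tend to $(1-\pi_0)/\lambda\in(0,1)$, where $c'\ne0$. By \eqref{eq:width}, the ratio of the left side to the right side is then asymptotic to $\lambda(b-a)/(2(1-z))\ge k(z)/2$, which tends to infinity. Continuity gives a root.

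Next we construct the plan. Write $a_*=a(z_*)$, $b_*=b(z_*)$ and $\ell=c(a_*)-c(b_*)$. A receiver of degree $k\ge1$ draws $z$ uniformly from $[\Pi_{k-1},\Pi_k)$. If $z\le z_*$, it issues one score $a(z)$ and $k-1$ scores $b(z)$, in random order. These scores have intensity $\lambda\,ds$ on $[0,a_*]\cup[b_*,1]$.

For the other receivers, let $w_k$ be the length of $\{z>z_*:k(z)=k\}$. The image of $\lambda\,ds$ on $(a_*,b_*)$ under $x=c(s)-c(b_*)$ has density
\[
n(x)=\lambda\sum_{j\ge1}j\beta_jr(b_*)^je^{-jx},\qquad 0<x<\ell.
\]
The conditions \eqref{eq:moments} are exactly \eqref{eq:width} and \eqref{eq:balance}, and $k_0=k(z_*)\ge2$. A receiver with $z>z_*$ draws the vector $(X_i)$ of Lemma~\ref{lem:mix} and issues the scores defined by $c(S_i)=X_i+c(b_*)$. These have intensity $\lambda\,ds$ on $(a_*,b_*)$, so we have a plan. They also satisfy $\sum_ic(S_i)=c(a_*)+(k-1)c(b_*)$. Hence the cost is $1-A(D)$.

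Finally, $W_\rho(D)-A(D)$ is the integral over $z\ge\pi_0$ of the slack in Lemma~\ref{lem:product}. For both kinds of receiver, with $a=a(\bar z)$, $b=b(\bar z)$ and $k=k(z)$, this slack equals
\[
\rho(k-1)c(b)-r(a)\bigl(1-r(b)^{k-1}\bigr)\le\rho\,k\,c(b_*).
\]
Integration gives \eqref{eq:gap}.
\end{IEEEproof}

The function $F(z)\triangleq\Li(e^{-z})+(1-z)\log(1-e^{-z})$ has derivative $(1-z)/(e^z-1)>0$ on $(0,1)$. Also $F(0+)=-\infty$ and $F(1)>0$. Let $\eta=0.2919\ldots$ be its unique zero in $(0,1)$. For $\rho=1-e^{-\eta}$, splitting the following integral at $y=\eta$ and using $F(\eta)=0$ gives
\begin{equation}\label{eq:dense}
1-\theta+\int_0^\infty\phi_\rho(e^{-y})\,dy=(1-\eta)(1-\theta)+\rho+\rho\,\Li(e^{-\eta})=1-\eta e^{-\eta}.
\end{equation}

\begin{cor}\label{cor:dense}
Let $D$ be deterministic or Poisson, and let $\lambda\to\infty$. Then
\[
m_2(D)\to1-\eta e^{-\eta}\approx0.782,
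\]
and $z_*$ can be chosen so that $m_2(D)-A(D)=O(\lambda e^{-\lambda/3})$.
\end{cor}
\begin{IEEEproof}
In both cases $1-r(y/\lambda)\to e^{-y}$, and $1-r(y/\lambda)\le e^{-y/2}$ for $\lambda\ge2$. Fix $z\in(0,1)$. Then $\lambda a(z)\to z$, while $b(z)\ge1-z$ by \eqref{eq:width} and the monotonicity of $k$. Hence $\lambda c(b(z))=O(\lambda e^{-\lambda(1-z)/2})$. By dominated convergence, the difference of the two sides of \eqref{eq:balance} tends to $F(z)$. We can therefore choose $z_*\to\eta<1/3$, and \eqref{eq:gap} gives the error bound. Moreover $r(a_*)\to1-e^{-\eta}$, so $W_{r(a_*)}(D)$ converges to \eqref{eq:dense}, again by dominated convergence.
\end{IEEEproof}

The next corollary shows how much thinning can achieve when it is followed by a two-hop rule.

\begin{cor}\label{cor:thin}
Over all degree laws of finite positive mean, $0.797<m_2(4)\le\sup_Dm_2(D)<0.798$.
\end{cor}
\begin{IEEEproof}
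For $D\equiv4$, Theorem~\ref{thm:lower} gives $z_*=0.3430$, $a_*=0.0812$, $b_*=0.9109$ and $A=0.7973$, each to four decimals.

For the upper bound, if $\lambda\le1$ then $m_2(D)\le1-\pi_0\le1-1/e$. Otherwise let $d=\lfloor\lambda\rfloor$, and let $D'\in\{d,d+1\}$ have mean $\lambda$. Convexity in the exponent gives $G_D\ge G_{D'}$ on $[0,1]$. Hence
\[
\max_\sigma\bigl[1-G_D(1-\sigma)-\lambda t\sigma\bigr]\le\E\max_\sigma\bigl[1-(1-\sigma)^{D'}-D't\sigma\bigr].
\]
The function $\phi_\rho$ is a nonnegative mixture of the functions $(p-t)^+$ with $t\in[0,1]$. So \eqref{eq:hinge} yields
\begin{equation}\label{eq:interp}
W_\rho(D)\le(1-\theta)(1-e^{-\lambda})+(d+1-\lambda)J_d+(\lambda-d)J_{d+1},\qquad
J_d\triangleq d\int_0^1\phi_\rho(x^{d-1})\,dx .
\end{equation}
The sequence $J_d$ is nonincreasing, because $J_d=\int_0^1\phi_\rho(y^{1-1/d})/y^{1-1/d}\,dy$ and $\phi_\rho(p)/p$ is nondecreasing. On each unit interval, the right side of \eqref{eq:interp} is concave in $\lambda$, with derivative $(1-\theta)e^{-\lambda}-(J_d-J_{d+1})$.

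On $[1,2]$, take $\rho=e^{-2}$. Then $J_1=\theta$ and $J_2=2\rho-\rho^2$, and the maximum is below $0.793$. For $\lambda\ge2$, take $\rho=0.23$. Evaluating the elementary integrals gives $1-\theta<0.43198$ and
\[
J_2=0.4071,\quad J_3<0.38299,\quad J_4<0.37335,\quad J_5<0.36816,\quad J_6<0.36491.
\]
The maxima on $[2,3]$, $[3,4]$, $[4,5]$ and $[5,6]$ are below $0.7937$, $0.7977$, $0.79797$ and $0.7973$, respectively. For $\lambda\ge6$, the bound is at most $1-\theta+J_6<0.797$.
\end{IEEEproof}

\subsection{Arbitrary messages}

We first construct the pieces used by the priority rule.

\begin{lem}\label{lem:pack}
There is a random finite list of numbers in $(0,1)$ with sum $\tau$ and intensity $\nu(t)\,dt$, where $\nu$ and $\tau$ are given by \eqref{eq:tau}.
\end{lem}
\begin{IEEEproof}
Fix $y\in(0,1)$, and let $k$ be the least positive integer with $\tau/k<y$. As $\tau>1$, we have $k\ge2$ and $y\le\tau/(k-1)\le2\tau/k$. Put $y'=2\tau/k-y\in[0,\tau/k)$. The interval $(y',y)$ is centered at $\tau/k$. By complete mixability, there are $k$ uniform variables on it with sum $\tau$. Give their joint law the weight $(y-y')/k$.

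Repeat with $y'$ in place of $y$, stopping if it is zero. The integer $k$ increases at each step, so the intervals exhaust $(0,y)$. We obtain a measure on finite lists with sum $\tau$, whose intensity is Lebesgue measure on $(0,y)$.

Since $\nu$ decreases to $0$ at $1$, integrating these measures against $-\nu'(y)\,dy$ gives a measure with intensity $\nu(t)\,dt$. Its total mass, multiplied by $\tau$, equals $\int t\,\nu(t)\,dt=\tau$. It is therefore a probability measure.
\end{IEEEproof}

\begin{thm}\label{thm:priority}
Suppose that Assumption~\ref{as:graph} holds with $D\equiv d\ge2$.
\begin{enumerate}
\item[(a)] The one-bit rule satisfies $\frac1N\E L_N\to1-\exp\bigl(-2+(1-e^{-1})^{d-1}\bigr)$.
\item[(b)] The priority rule satisfies $\displaystyle\liminf_{d\to\infty}\lim_{N\to\infty}\tfrac1N\E L_N\ge1-e^{-1-\tau}=0.8836\ldots$
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:tree}, we may work on $T$. The numbers of primary and other edges from a receiver to its children are independent, with laws $\Pois(1)$ and $\Pois(d-1)$. The root is vacant with probability $e^{-1}$, and is otherwise matched. We condition on its being vacant.

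(a) A neighbor of the root is unconfirmed with probability $1-\E[(1+\Pois(1))^{-1}]=e^{-1}$. Independently, it has $\Bin(d-2,e^{-1})$ other vacant neighbors. It therefore grants the root with probability
\[
e^{-1}\,\E\frac1{1+\Bin(d-2,e^{-1})}=\frac{1-(1-e^{-1})^{d-1}}{d-1}.
\]
The number of grants is thus Poisson with mean $1-(1-e^{-1})^{d-1}$, which proves (a).

(b) Suppose that the root sends a piece $t$ to a neighbor $u$ of priority $x>t$. This neighbor is unconfirmed with probability $1-e^{-x}$. Consider one of its other $d-2$ non-primary neighbors, which is vacant with probability $e^{-1}$. If vacant, it sends a given piece $y<x$ to $u$ with probability
\[
\E\frac1{1+\Pois((d-1)(1-y))}\le\frac1{(d-1)(1-y)}.
\]
By the union bound, it sends $u$ a piece of size at least $t$ with probability at most $\Lambda/(d-1)$, where
\[
\Lambda=\int_t^x\frac{e^{-1}\nu(y)}{1-y}\,dy=\log\frac{1-e^{-x}}{1-e^{-t}}.
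\]
The branches at $u$ are independent. For large $d$, it follows that $u$ grants the root with probability at least $(1-e^{-x})(1-\Lambda/(d-1))^{d-2}$. This tends to $1-e^{-t}$, uniformly in $x\in(t,1]$.

Now condition on the root's pieces $t_1,\dots,t_j$. With probability tending to one, they are all sent, and to distinct neighbors. Given the recipients and their priorities, these neighbors act independently. Hence the conditional probability of no grant has upper limit at most $\prod_ie^{-t_i}=e^{-\tau}$. Averaging over the pieces, by the reverse Fatou lemma, proves (b).
\end{IEEEproof}

At $d=4$, part (a) gives $0.826$ to three decimals. This exceeds every two-hop value, by Corollary~\ref{cor:thin}. Our last theorem shows that part (b) leaves little room for improvement.

\begin{thm}\label{thm:converse}
Under Assumption~\ref{as:graph}, for every degree law,
\[
m_3(D)\le1-\eta\exp\Bigl(-\frac{\eta}{1-e^{-\eta}}\Bigr)=0.9078\ldots
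\]
In particular, this bound holds for every single-round algorithm.
\end{thm}
\begin{IEEEproof}
Put $\rho=1-e^{-\eta}$ and $\gamma=\eta/\rho$. Fix a three-hop rule on $T$, with grant indicators $\xi_{uv}$, and let $p_{uv}=\E_e[\xi_{uv}\mid B_2(v)]$. Given $B_2(v)$, the grants of distinct neighbors of $v$ depend on disjoint independent subtrees. So a root receiver is unmatched with probability $\E_V\prod_{u\sim v}(1-p_{uv})$. Define
\[
M=\max_{u\sim v}p_{uv},\qquad Y=\sum_{u\sim v}p_{uv},\qquad\omega=1-\frac{(M-\rho)^+}{1-\rho},
\]
with $M=0$ if $v$ is isolated. By \eqref{eq:transport}, $\E_VY\le1$.

We first claim that
\begin{equation}\label{eq:pointwise}
\prod_{u\sim v}(1-p_{uv})\ge e^{-\gamma}\bigl(\omega+\gamma(1-Y)\bigr).
\end{equation}
If $M=1$, the right side is nonpositive. Otherwise, since $e^x\ge1+x$, it suffices to bound the product below by $\omega\exp(-\gamma+\gamma(1-Y)/\omega)$. Let $\Gamma(p)=-\log(1-p)/p$, so that $\Gamma(\rho)=\gamma$. Their power series show that $\Gamma(p)$ increases and $(1-p)\Gamma(p)$ decreases.

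If $M\le\rho$, then $\omega=1$ and the product is at least $e^{-\gamma Y}$, as required. If $\rho<M<1$, then $1-M=\omega(1-\rho)=\omega e^{-\gamma\rho}$ and $\Gamma(M)\le\gamma/\omega$. Separating the factor $1-M$, we find that the product is at least
\[
\omega\exp\bigl(-\gamma\rho-\gamma(Y-M)/\omega\bigr)=\omega\exp\bigl(-\gamma+\gamma(1-Y)/\omega\bigr).
\]
This proves \eqref{eq:pointwise}. The root is therefore unmatched with probability at least $e^{-\gamma}\E_V\omega$.

It remains to show that $\E_V\omega\ge\eta$. Let each receiver with $M>\rho$ \emph{invite} a neighbor attaining $M$, breaking ties by seeds. Let $\zeta_{vu}$ indicate an invitation. It is a function of $B_2(v)$, so Lemma~\ref{lem:border} applies with the receivers selecting, $H(z)=e^{\lambda(z-1)}$, and $q_{vu}=\E_e[\zeta_{vu}\mid B_1(u)]$. Using \eqref{eq:transport}, then Lemma~\ref{lem:border}(a) and Lemma~\ref{lem:product}, we get
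\begin{align*}
\E_V(M-\rho)^+&=\lambda\E_e[\zeta_{vu}(\xi_{uv}-\rho)]\\
&\le P_U\{u\text{ is invited}\}-\rho\lambda\E_eq_{vu}\\
&\le1-\theta+\lambda\E_e[\phi_\rho(q_{vu})-\rho q_{vu}].
\end{align*}
The function $\phi_\rho(q)-\rho q$ is nonnegative, convex and nondecreasing. Lemma~\ref{lem:border}(b) and \eqref{eq:dense} now give
\[
\E_V(M-\rho)^+\le1-\theta+\int_0^\infty\bigl[\phi_\rho(e^{-y})-\rho e^{-y}\bigr]dy=1-\eta e^{-\eta}-\rho=(1-\eta)(1-\rho).
\]
Hence $\E_V\omega\ge\eta$, and Lemma~\ref{lem:tree} completes the proof.
\end{IEEEproof}

\begin{rem}
Let $D\equiv d$. If a maximum matching leaves at least $\epsilon N$ nodes unmatched on each side, then no edge joins these two sets. This has probability at most $4^N(1-\epsilon)^{d\epsilon N}$, which tends to zero once $d$ is large. The maximum matching fraction thus tends to one as $d\to\infty$, while single-round algorithms stay below $0.908$. This answers the question in \cite[Section~V]{source} negatively.
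\end{rem}

\section{Numerical evaluations}

Table~\ref{tab:values} evaluates the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} for the eight degree laws tabulated in \cite{source}. The two DB columns are the simulation results reported there for $N=144$, and $\alpha^*$ is the best exponent found. The last two columns bound the $N\to\infty$ optimum and are rounded to three decimals.

\begin{table}[ht]
\caption{Mean matching fraction under two-hop rules}\label{tab:values}
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
Degree law&$\lambda$&DB$(-\infty)$&DB$(\alpha^*)$&Achieved: $A(D)$&Upper bound: $\min_\rho W_\rho(D)$\\
\midrule
Poisson&2&0.681&0.681&0.690&0.692\\
&3&0.694&0.704&0.748&0.749\\
&4&0.655&0.695&0.769&0.770\\
&8&0.455&0.661&0.782&0.782\\
\midrule
Deterministic&2&0.729&0.737&0.766&0.766\\
&3&0.688&0.722&0.792&0.792\\
&4&0.625&0.700&0.797&0.797\\
&8&0.431&0.661&0.793&0.793\\
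\bottomrule
\end{tabular}
\end{table}

The two bounds differ by at most about $0.002$ in every row. The sharp decline of the greedy rule at higher density does not occur for the optimal rule. It is thus caused by announcing degrees, and is not forced by two-hop information.

\section{Conclusion}

For large random bipartite graphs with a fixed degree law of finite mean, one suitably correlated score per reply makes optimal use of two-hop information. With two choices, the optimal rule cuts an interval at random and attains $1-2e^{-2}+2e^{-4}$. With four choices, it comes within $0.001$ of the best two-hop value over all degree laws.

When notifications may carry arbitrary content, the supremum of the single-round matching fraction over these degree laws lies between $0.883$ and $0.908$. Its exact value remains open. Our results concern one matching on a static graph, and we have not studied their effect on queue stability or packet-level performance.

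\begin{thebibliography}{99}
\bibitem{pim} T.~E. Anderson, S.~S. Owicki, J.~B. Saxe, and C.~P. Thacker, ``High-speed switch scheduling for local-area networks,'' \emph{ACM Trans. Comput. Syst.}, vol.~11, no.~4, pp.~319--352, 1993.
\bibitem{dcpim} Q.~Cai, M.~T. Arashloo, and R.~Agarwal, ``dcPIM: Near-optimal proactive datacenter transport,'' in \emph{Proc. ACM SIGCOMM}, 2022.
\bibitem{source} M.~Mohanty, G.~Bolar, P.~Patil, A.~Ganesh, J.-F. Chamberland, and P.~Parag, ``Bipartite matching under communication constraints,'' arXiv:2604.10744, 2026.
\bibitem{bl} P.~Bertrand and C.~Lenzen, ``The 1-2-3-toolkit for building your own balls-into-bins algorithm,'' arXiv:1407.8433, 2014.
\bibitem{acr} S.~Ahmadian, E.~Cohen, and M.~Roghani, ``Stochastic matching via local sparsification,'' arXiv:2605.14195, 2026.
\bibitem{kpsw} S.~Khoury, M.~Purohit, A.~Schild, and J.~Wang, ``On the randomized locality of matching problems in regular graphs,'' arXiv:2510.19151, 2025.
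\bibitem{ks} S.~Khoury and A.~Schild, ``Round elimination via self-reduction: Closing gaps for distributed maximal matching,'' in \emph{Proc. IEEE FOCS}, 2025, arXiv:2505.15654.
\bibitem{balliu} A.~Balliu, F.~Casagrande, F.~d'Amore, and D.~Olivetti, ``New hardness results for the LOCAL model via a simple self-reduction,'' arXiv:2510.19972, 2025.
\bibitem{border} K.~C. Border, ``Implementation of reduced form auctions: A geometric approach,'' \emph{Econometrica}, vol.~59, no.~4, pp.~1175--1187, 1991.
\bibitem{ww} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, no.~10, pp.~1344--1360, 2011.
\bibitem{cl} E.~G. Coffman, Jr. and G.~S. Lueker, \emph{Probabilistic Analysis of Packing and Partitioning Algorithms}. Wiley, 1991.
\bibitem{strassen} V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp.~423--439, 1965.
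\end{thebibliography}
\end{document}
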